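\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Universal methods for variational inequalities beyond the H\"older rate:\\
adaptation to the widths of the operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known universal methods solve a monotone variational inequality with a $\nu$-H\"older operator at the rate $k^{-(1+\nu)/2}$. Under the same assumptions, we replace the H\"older constant in this estimate by a discounted geometric mean of the Kolmogorov widths of the operator's increments. The new bound is never worse, up to an absolute constant. If the $j$-th width decays like $j^{-\alpha}$, it gives the rate $k^{-(1+\nu)/2-\alpha}$ in every dimension. For generalized linear models, $\alpha=1/2$ follows from a second-moment bound on the features. With a stochastic oracle we obtain $\widetilde O(k^{-(1+\nu+\alpha)/2})+O(\sigma k^{-1/2})$. The methods are not given the H\"older parameters, the noise level, the widths, or the subspaces that attain them. The deterministic complexity is optimal among deterministic methods up to a logarithmic factor for every sequence of widths, and up to a constant for polynomial decay.
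\end{abstract}

\noindent\textbf{Keywords:} Variational inequality; H\"older continuous operator; Universal method; Kolmogorov width; Space dilation; Oracle complexity

\section{Introduction}

Monotone variational inequalities (VIs) are a common language for convex minimization, saddle point problems and equilibrium models \citep{fp}. They also describe estimators in generalized linear models \citep{jn}. In many of these problems the operator varies sharply in some directions and mildly in all others. The user, who only evaluates the operator, does not know which directions these are.

The classical tools are the extragradient method \citep{korp} and Mirror Prox \citep{nem04}, whose stochastic version is due to \citet{jnt}. Their stepsizes depend on the smoothness of the operator. Following the universal gradient methods of \citet{nest}, this dependence was removed in \citet{bl,ston}. Building on \citet{rod}, \citet{klimza} proposed the Universal Mirror Proximal method and stated the estimate
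\begin{equation}\label{eq:old}
\E[\Gap(\widehat w)]=O\left(\frac{L_\nu D^{1+\nu}}{k^{(1+\nu)/2}}+\frac{\sigma D}{\sqrt k}\right),
\end{equation}
up to an initialization term. Here $L_\nu$ is the H\"older constant, $D$ bounds the diameter of the feasible set, and $\sigma^2$ bounds the variance. \citet{chak} noted incomplete steps in that analysis and proved \eqref{eq:old} for a family of adaptive extragradient methods. In these results, an operator that is steep in a single direction has the same guarantee as one that is steep in all directions.

Faster rates are known in particular situations. Cutting-plane methods converge linearly once $k$ exceeds the dimension \citep{ny,nor}; see also the preprint \citet{alldim} on complexity across dimensions. On the $\ell_1$-ball, the smallness of the feasible set improves the exponent for Lipschitz convex functions \citep{bgmm} and Lipschitz operators \citep{loginov}. Quasi-Newton extragradient methods give dimension-dependent improvements for smooth operators \citep{jm}. Full-matrix AdaGrad \citep{dhs} adapts to anisotropy, but through the constant in front of $k^{-1/2}$. The closest work in spirit is \citet{kos}, where Mirror Prox is accelerated on \emph{bilinear} games by learning large components of the matrix.

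In this paper we obtain such an acceleration for general nonlinear, possibly non-smooth, monotone operators on any compact convex set. We measure anisotropy by Kolmogorov widths. A related condition on gradients was used in private learning by \citet{li}.

\subsection{Contributions}
Let $\delta=D/\sqrt k$. The quantity $\Omega_s(\delta)$, defined in \eqref{eq:Omega}, decreases in $s$ and never exceeds $L_\nu\delta^\nu$.
\begin{itemize}
\item With an exact oracle, $O(k)$ calls give $\Gap=O(\delta\,\Omega_{ck}(\delta))$ (Theorem~\ref{thm:det}). This implies \eqref{eq:old} for all $\nu\in[0,1]$. It gains the factor $k^{-\alpha}$ when the widths decay like $j^{-\alpha}$.
\item With a stochastic oracle of bounded variance, the gain is $\widetilde O(k^{-\alpha/2})$, and the noise term remains $O(\sigma D/\sqrt k)$ with no logarithmic factor (Theorem~\ref{thm:stoc}). This bound also implies \eqref{eq:old}.
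\item A lower bound (Theorem~\ref{thm:low}) shows that the first result is nearly optimal for every sequence of widths.
\end{itemize}
These are results on oracle complexity. An iteration computes the mean of an explicit log-concave density, so it costs more arithmetic than an extragradient step. We do not optimize constants.

\subsection{Paper Organization}
Sect.~\ref{sec:prelim} states the problem, defines the widths and gives examples. Sect.~\ref{sec:method} presents and analyzes the deterministic and the stochastic method. Sect.~\ref{sec:lower} proves the lower bound.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $|a|_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants, and $0/0=0$.

Let $Q\subset\R^n$ be convex and compact, with diameter at most $D$. Let $g:Q\to\R^n$ be bounded, measurable and monotone, that is, $\ip{g(x)-g(y)}{x-y}\ge0$ on $Q$. We look for a point $\widehat w\in Q$ with a small value of
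\[
\Gap(\widehat w)=\sup_{u\in Q}\ip{g(u)}{\widehat w-u}.
\]
For a probability vector $\pi$ and points $w_t\in Q$, monotonicity gives
\begin{equation}\label{eq:res}
0\le \Gap\Big(\sum_t\pi_tw_t\Big)\le\Res(\pi):=\max_{u\in Q}\sum_t\pi_t\ip{g(w_t)}{w_t-u}.
\end{equation}
Our upper bounds are proved for this residual \citep{nor}. Hence they also bound the objective error in minimization and the duality gap in saddle point problems.

The operator is $\nu$-H\"older, $\nu\in[0,1]$, if $\|g(x)-g(y)\|\le L_\nu\|x-y\|^\nu$ on $Q$. To refine this notion, consider the set of increments at scale $\delta$ and its Kolmogorov widths:
\[
\cE_\delta=\operatorname{conv}\{g(x)-g(y):x,y\in Q,\ \|x-y\|\le\delta\},\qquad
\omega_j(\delta)=\inf_{\dim U<j}\ \sup_{f\in\cE_\delta}\operatorname{dist}(f,U),
\]
where $U$ ranges over linear subspaces. Thus $\omega_1\ge\omega_2\ge\cdots$, and $\omega_1(\delta)\le L_\nu\delta^\nu$ is the usual modulus of continuity. The set $\cE_\delta$ is convex and symmetric. Subdividing a segment shows that
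\begin{equation}\label{eq:subadd}
g(x)-g(y)\in\lceil\|x-y\|/\delta\rceil\,\cE_\delta\qquad\forall x,y\in Q.
\end{equation}
For $s>0$ define
\begin{equation}\label{eq:Omega}
\Omega_s(\delta)=\max_{j\ge1}\big(e^{-s}\omega_1(\delta)\cdots\omega_j(\delta)\big)^{1/j}.
\end{equation}
Since the widths are nonincreasing, for every $\Omega>0$ we have
\begin{equation}\label{eq:water}
\Omega\ge\Omega_s(\delta)\quad\Longleftrightarrow\quad\sum_{j\ge1}\Big|\log\frac{\omega_j(\delta)}{\Omega}\Big|_+\le s.
\end{equation}
Because $\omega_{n+1}=0$, every $\nu$-H\"older operator satisfies
\begin{equation}\label{eq:flat}
\Omega_s(\delta)\le L_\nu\delta^\nu e^{-s/n}.
\end{equation}
Using $j!\ge(j/e)^j$ and maximizing $e^{-s/j}(e/j)^\alpha$ over $j>0$, we also get, for $\alpha>0$,
\begin{equation}\label{eq:poly}
\omega_j(\delta)\le L\delta^\nu j^{-\alpha}\ \ \forall j,\delta
\quad\Longrightarrow\quad\Omega_s(\delta)\le L\delta^\nu(\alpha/s)^\alpha .
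\end{equation}

\begin{example}[Generalized linear models]\label{ex:glm}
Let $g(x)=\E_{(a,b)}[\varphi(\ip ax,b)\,a]$, where $\E\|a\|^2\le1$ and each $\varphi(\cdot,b)$ is nondecreasing and $\nu$-H\"older with constant $L$. This covers the hinge and absolute losses ($\nu=0$) and the logistic loss ($\nu=1$). Let $U$ be spanned by the leading $j-1$ eigenvectors of $\E[aa^\top]$. The $j$-th eigenvalue is at most $1/j$, so for a unit vector $v\perp U$,
\[
\ip{g(x)-g(y)}v\le L\big(\E|\ip a{x-y}|^{2\nu}\big)^{1/2}\big(\E\ip av^2\big)^{1/2}\le L\|x-y\|^\nu j^{-1/2}.
\]
Thus \eqref{eq:poly} holds with $\alpha=1/2$.
\end{example}

\begin{example}[Affine operators]
If $g(x)=Ax+b$, then $\omega_j(\delta)\le\delta s_j(A)$, where $s_j(A)$ is the $j$-th singular value. Thus \eqref{eq:poly} holds with $\nu=1$, $\alpha=1/p$, and $L$ equal to the Schatten $p$-norm of $A$.
\end{example}

\begin{example}[A hidden steep part]\label{ex:rank}
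Let $g=g_1+g_2$, where $g_1$ is $\nu$-H\"older with constant $L$, and $g_2$ is an arbitrary bounded operator with values in an unknown $m$-dimensional subspace. Then $\omega_{m+1}(\delta)\le L\delta^\nu$, and \eqref{eq:water} gives $\Omega_s(\delta)\le\max\{L\delta^\nu,\ \omega_1(\delta)e^{-s/m}\}$.
\end{example}

In the stochastic setting we use the standard oracle.

\begin{assumption}[Bounded variance]\label{as:var}
A call at $x\in Q$ returns a sample $g(x,\xi)$ with a fresh independent $\xi$, where $\E_\xi\, g(x,\xi)=g(x)$ and $\E_\xi\|g(x,\xi)-g(x)\|^2\le\sigma^2$.
\end{assumption}

\section{Universal method with space dilation}\label{sec:method}

Both algorithms maintain a matrix $P_t$ and a density $p_t$ on $\R^n$. Given $z_0\in Q$, $\lambda>0$ and $\gamma\in(0,1]$, they start from $P_1=\lambda I$ and $p_1=N(z_0,\lambda^{-1}I)$, and update
\begin{equation}\label{eq:update}
P_{t+1}=P_t+\gamma v_tv_t^\top,\qquad
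p_{t+1}(y)\propto p_1(y)\exp\Big(-\frac1{M_{t+1}}\sum_{i\le t}\ell_i(y)\Big).
\end{equation}
Write $\|x\|_t^2=\ip{P_tx}x$ and $\|h\|_{t*}^2=\ip h{P_t^{-1}h}$. In \eqref{eq:update}, $\|v_t\|_{t*}\in\{0,1\}$, the losses $\ell_t$ are convex and Lipschitz, and $0<M_1\le M_2\le\cdots$. We denote by $z_t$ the mean of $p_t$, and by $x_t$ its projection onto $Q$ in the norm $\|\cdot\|_t$. Each iteration produces a point $w_t\in Q$, and we put $d_t=z_t-w_t$. Since the projection is nonexpansive,
\begin{equation}\label{eq:proj}
\|w_t-x_t\|\le\|d_t\|_t/\sqrt\lambda .
\end{equation}

The scheme combines three classical ideas. An extragradient step produces a separating hyperplane, as in \citet{ss}. The density is then cut softly, as in the center of gravity method \citep{ny}. The metric is dilated along a difference of two operator values, as in the $r$-algorithm of \citet{shor}. The main point of the analysis is that the widths bound the number of iterations in which this difference is large.

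We use two known facts.
\begin{itemize}
\item[(F1)] Linear images of log-concave distributions are log-concave. A log-concave real variable $X$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(X\ge0)\ge1/e$ and $\Pr(|X|>a)\le e^{1-a}$ \citep[Sect.~5]{lv}.
\item[(F2)] If $p(y)\propto\exp(-\frac\lambda2\|y\|^2-f(y))$ with convex $f$, then the covariance of $p$ is at most $\lambda^{-1}I$ \citep{brl}. Applied to all exponential tilts of $p$, this gives $\log\E_p\,e^{\ip h{y-\E_p y}}\le\|h\|^2/(2\lambda)$.
\end{itemize}
From now on, $\delta=D/\sqrt k$ and $\cE=\cE_\delta$. In the proofs, $\Omega$ is any positive number with $\Omega\ge\Omega_s(\delta)$.

\subsection{Analysis for deterministic setting}

Algorithm~\ref{alg:det} makes at most $2k+2$ oracle calls. The multiplier in line~7 exists because $x_t$ is a Slater point.

\begin{algorithm}[htp]
\caption{Universal method with space dilation (deterministic setting).}\label{alg:det}
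\textbf{Inputs:} $z_0\in Q$, $D$, $k$. Set $\lambda=k/(8D^2)$, $\gamma=1/8$, $M_t\equiv1$.
\begin{algorithmic}[1]
\State $w_0\in\argmin_{x\in Q}\ip{g(z_0)}x$.
\For{$t=1,\dots,k$}
\If{$\|z_t-x_t\|_t\ge4$}
\State $w_t=x_t$, $\mu_t=1$.
\Else
\State $w_t\in\argmin\{\ip{g(x_t)}x:\ x\in Q,\ \frac12\|x-z_t\|_t^2\le8\}$.
\State Let $\mu_t\ge0$ be a Lagrange multiplier of the quadratic constraint.
\EndIf
\State $r_t=g(w_t)-g(x_t)$, \ $h_t=\mu_tP_td_t+r_t$.
\State Apply \eqref{eq:update} with $v_t=\dfrac{r_t}{\|r_t\|_{t*}}$ and $\ell_t(y)=\Big|1+\dfrac{\ip{h_t}{y-z_t}}{2\|h_t\|_{t*}}\Big|_+$.
\EndFor
\State Return $\widehat w=\sum_{t=0}^k\pi_tw_t$, where $\pi$ minimizes $\Res(\pi)$.
\end{algorithmic}
\end{algorithm}

The next three lemmas concern the general scheme \eqref{eq:update} and serve both settings. The first compares a determinant with widths, in the spirit of \citet{dpw}.

\begin{lemma}\label{lem:det}
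Let $s\ge1$, $f_1,\dots,f_m\in\cE$ and $S=\frac1m\sum_if_if_i^\top$. Then $\log\det(I+sS/\Omega^2)\le20s$.
\end{lemma}
\begin{proof}
Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the eigenvalues of $S$, padded with zeros. If $\dim U<j$, then $\sum_{i\ge j}\varsigma_i\le\frac1m\sum_i\operatorname{dist}(f_i,U)^2$. Hence
\[
\sum_{i\ge j}\varsigma_i\le\omega_j^2,\qquad \varsigma_{2j}\le\varsigma_{2j-1}\le\omega_j^2/j .
\]
Let $r=\lceil s\rceil\le2s$. By \eqref{eq:water}, $\omega_r\le e\Omega$, so the eigenvalues with $i>2r$ contribute at most $s\omega_r^2/\Omega^2\le e^2s$. The others contribute at most
\[
2\sum_{j\le r}\log\Big(1+\frac{s\omega_j^2}{j\Omega^2}\Big)
\le2\sum_{j\le r}\Big(2\Big|\log\frac{\omega_j}\Omega\Big|_++\log\frac{2r}j\Big)
\le4s+2r\log(2e)\le11s.\qedhere
\]
\end{proof}

Call iteration $t$ \emph{steep} if $v_t\ne0$ and there is $f_t\in\cE$ such that
\begin{equation}\label{eq:steep}
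\Big\|\frac{v_t}{\sqrt\lambda}-\frac{f_t}{20\Omega}\Big\|\le\frac14 .
\end{equation}

\begin{lemma}\label{lem:count}
If $s\ge1$, there are at most $80s/\gamma$ steep iterations.
\end{lemma}
\begin{proof}
Suppose there are $m\ge1$ of them. Let $S$ be the average of $f_tf_t^\top$ over these iterations, and put
\[
X=sS/\Omega^2,\qquad\Psi_t=\log\det(P_t+\lambda X)-\log\det P_t\ge0.
\]
Lemma~\ref{lem:det} gives $\Psi_1\le20s$. Whenever $v_t\ne0$, we have $y_t:=v_t^\top(P_t+\lambda X)^{-1}v_t\le1$, and so
\[
\Psi_{t+1}-\Psi_t=\log(1+\gamma y_t)-\log(1+\gamma)\le\min\{0,\ \gamma(y_t-1/2)\}.
\]
Since $P_t\succeq\lambda I$, inequality \eqref{eq:steep} shows that the average of $y_t$ over the steep iterations is at most
\[
\frac{2\tr\big(X(I+X)^{-1}\big)}{400s}+\frac2{16}\le\frac{\Psi_1}{200s}+\frac18<\frac14 .
\]
Here we used $x/(1+x)\le\log(1+x)$. Summing the increments of $\Psi_t$ gives $m\gamma/4\le20s$.
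\end{proof}

The next lemma is the usual bound for exponential weights with a decreasing learning rate; compare \citet{rooij}.

\begin{lemma}\label{lem:weights}
Suppose that $\tau$ iterations are made, at most $m$ of them with $v_t\ne0$. For $u\in Q$, let $\rho_u=N(u,P_{\tau+1}^{-1})$. Then
\[
0\le\sum_{t\le\tau}\Big(M_t\log\E_{p_t}e^{-\ell_t/M_t}+\E_{\rho_u}\ell_t\Big)+\frac{M_\tau}2(\lambda D^2+\gamma m).
\]
Moreover, for $t\le\tau$ and any $h$, the variance of $\ip hy$ under $\rho_u$ is at most $\|h\|_{t*}^2$.
\end{lemma}
\begin{proof}
By the Gibbs variational formula,
\[
\Phi_t(M):=-M\log\E_{p_1}e^{-\sum_{i\le t}\ell_i/M}=\min_\rho\Big\{\E_\rho\sum_{i\le t}\ell_i+M\KL(\rho\|p_1)\Big\},
\]
so $\Phi_t$ is nondecreasing in $M$. We have $\Phi_t(M_t)-\Phi_{t-1}(M_t)=-M_t\log\E_{p_t}e^{-\ell_t/M_t}$, and therefore the sum of these quantities is at most $\Phi_\tau(M_\tau)$. Substitute $\rho=\rho_u$ and use
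\[
2\KL(\rho_u\|p_1)\le\lambda\|u-z_0\|^2+\log\det(P_{\tau+1}/\lambda)\le\lambda D^2+\gamma m .
\]
The last claim follows from $P_{\tau+1}\succeq P_t$.
\end{proof}

We now apply these lemmas to Algorithm~\ref{alg:det}.

\begin{lemma}\label{lem:cover}
Let $s=k/50000\ge1$ and $\varepsilon=6000\,\delta\Omega$. For every $u\in Q$ there is $t$ with $\ip{g(w_t)}{w_t-u}\le\varepsilon$.
\end{lemma}
\begin{proof}
Suppose that some $u\in Q$ has $\ip{g(w_t)}{w_t-u}>\varepsilon$ for all $t$. We claim that $h_t\ne0$ and
\begin{equation}\label{eq:margin}
\frac{\ip{h_t}{u-z_t}}{\|h_t\|_{t*}}\le
\begin{cases}4&\text{for all }t,\\-4&\text{if $t$ is not steep.}\end{cases}
\end{equation}
If line~4 is executed, then $h_t=P_td_t$. The projection inequality gives $\ip{h_t}{u-z_t}\le-\|d_t\|_t^2\le-4\|h_t\|_{t*}$, as required.

Otherwise, the optimality conditions are $\ip{g(x_t)-\mu_tP_td_t}{u-w_t}\ge0$ and $\mu_t(4-\|d_t\|_t)=0$. Hence
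\[
\ip{h_t}{w_t-u}\ge\ip{g(w_t)}{w_t-u}>\varepsilon .
\]
So $h_t\neq0$, and the first bound in \eqref{eq:margin} follows from $\|d_t\|_t\le4$. If $\|r_t\|_{t*}\le\varepsilon/8$, then
\[
\ip{h_t}{z_t-u}\ge\varepsilon+16\mu_t-4\|r_t\|_{t*}\ge4(4\mu_t+\|r_t\|_{t*})\ge4\|h_t\|_{t*}.
\]
Now let $\|r_t\|_{t*}>\varepsilon/8$. By \eqref{eq:proj}, $\|w_t-x_t\|\le4\sqrt8\,\delta$, so \eqref{eq:subadd} gives $r_t\in12\cE$. Therefore
$v_t/\sqrt\lambda\in(96\sqrt8\,\delta/\varepsilon)\cE\subset(20\Omega)^{-1}\cE$, and $t$ is steep. This proves \eqref{eq:margin}.

Under $\rho_u$, the variable $Z=\ip{h_t}{y-u}/\|h_t\|_{t*}$ has $\E Z^2\le1$. By \eqref{eq:margin}, $\E_{\rho_u}\ell_t\le\E|3+Z/2|_+\le4$ for every $t$. If $t$ is not steep, then
\[
\E_{\rho_u}\ell_t\le\E|Z/2-1|_+\le\E Z^2/16\le1/16 .
\]
By (F1), $\ell_t\ge1$ with $p_t$-probability at least $1/e$. Thus $\E_{p_t}e^{-\ell_t}\le1-e^{-1}+e^{-2}\le e^{-1/4}$.

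Lemma~\ref{lem:count} allows at most $640s$ steep iterations. Lemma~\ref{lem:weights} now gives
\[
0\le-\frac k4+\frac k{16}+4\cdot640s+\frac k8=-\frac k{16}+0.0512\,k<0,
\]
a contradiction.
\end{proof}

By the minimax theorem, Lemma~\ref{lem:cover} yields $\min_\pi\Res(\pi)\le6000\,\delta\Omega$ when $k\ge50000$. For smaller $k$ we have $s<1$ and $\omega_1(\delta)\le e\Omega$. In that case the point $w_0$ alone has residual at most $D\omega_1(D)\le\sqrt k\lceil\sqrt k\rceil\,\delta\,\omega_1(\delta)\le C\delta\Omega$. Together with \eqref{eq:res}, \eqref{eq:flat} and \eqref{eq:poly}, this proves the first main result.

\begin{theorem}\label{thm:det}
For every bounded monotone operator $g$ and every $k\ge1$, Algorithm~\ref{alg:det} makes at most $2k+2$ oracle calls and returns $\widehat w$ with
\[
\Gap(\widehat w)\le\frac{CD}{\sqrt k}\,\Omega_{ck}\Big(\frac D{\sqrt k}\Big).
\]
In particular,
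$\Gap(\widehat w)\le Ce^{-ck/n}\inf_{\nu\in[0,1]}L_\nu D^{1+\nu}k^{-(1+\nu)/2}$.
If the widths satisfy \eqref{eq:poly}, then in every dimension
\[
\Gap(\widehat w)\le\frac{C_\alpha LD^{1+\nu}}{k^{(1+\nu)/2+\alpha}},
\]
where $C_\alpha$ depends only on $\alpha$.
\end{theorem}

In Example~\ref{ex:glm}, the rate improves from $k^{-1/2}$ to $k^{-1}$ for $\nu=0$, and from $k^{-1}$ to $k^{-3/2}$ for $\nu=1$. In Example~\ref{ex:rank}, accuracy $\varepsilon$ takes
\[
O\Big((L/\varepsilon)^{2/(1+\nu)}D^2+m\log\big(2+D\omega_1(D)/\varepsilon\big)\Big)
\]
calls, so the size of the steep part enters only through a logarithm. If the budget is not known in advance, one can run the method with $k=1,2,4,\dots$ and lose a constant factor.

\subsection{Analysis for stochastic setting}

A cut made from one noisy sample can exclude the solution, while a large batch at every iteration would spoil the term $\sigma D/\sqrt k$. Algorithm~\ref{alg:stoc} therefore uses linear losses, whose errors average out. It pays for a batch only at random iterations, with a probability that reflects the cost of the linear step. The scale $M_t$ is raised at the same iterations. The division by $M_{t+1}$ in line~9 is a form of the clipping device of \citet{cut}.

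Let $\sd_t(h)$ be the standard deviation of $\ip hy$ under $p_t$. By (F2) and $P_t\succeq\lambda I$,
\begin{equation}\label{eq:norms}
\max\{\sd_t(h),\ \|h\|_{t*}\}\le\|h\|/\sqrt\lambda .
\end{equation}
Fix the absolute constants $\eta=10^{-3}$, $\kappa=16/\eta^2$ and $K=5\kappa^3$. The parameters $J$ and $s$ will be chosen as functions of $k$ alone.

\begin{algorithm}[htp]
\caption{Universal method with space dilation (stochastic setting).}\label{alg:stoc}
\textbf{Inputs:} $z_0\in Q$, $D$, $k$, $J\ge1$ and $1\le s\le k/(6K^2J^2)$.\\
Set $H=KJs$, $\lambda=H/D^2$, $\gamma=s/H$, $\theta=\sqrt{H/k}$, $m_0=3KJH$, $b=\lfloor k/m_0\rfloor$.
\begin{algorithmic}[1]
\State Let $F$ be the mean of $k$ samples at $z_0$, and $w_0\in\argmin_{x\in Q}\ip Fx$.
\State Let $F'$ be the mean of $k$ samples at $w_0$, and $\varepsilon_0=\max_{u\in Q}\ip{F'}{w_0-u}$.
\State If $\varepsilon_0=0$, return $w_0$. Otherwise set $M_1=2^{-J}k\varepsilon_0/H$.
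\For{$t=1,\dots,k$}
\State Draw a sample $G_t$ at $x_t$. Set $w_t=\argmin_{x\in Q}\{\ip{G_t}x+\frac{M_t}2\|x-z_t\|_t^2\}$.
\State Draw $G'_t,G''_t$ at $w_t$. Set $r_t=(G'_t-G_t)/M_t$, $h_t=P_td_t+r_t$, $\Delta_t=G''_t-G'_t$.
\State $R_t=\sd_t(h_t)+\|d_t\|_t+\|r_t\|_{t*}$, \ $q_t=\min\{1,R_t^2\}$, \ $a_t=1/\max\{1,R_t^2\}$.
\State Draw $\chi_t\sim\mathrm{Bernoulli}(q_t)$. Set $M_{t+1}^2=\big(1+\frac{\chi_t}{KH}\big)M_t^2+\frac{D^2}{H^2}\|\Delta_t\|^2$.
\State $v_t=\chi_tr_t/\|r_t\|_{t*}$, \ $\ell_t(y)=\kappa^{-1}a_tM_t\ip{h_t+\Delta_t/M_{t+1}}{y-z_t}$.
\If{$\chi_t=1$}
\State Let $\bar G_t$ be the mean of $b$ new samples at $w_t$, and $\bar h_t=P_td_t+(\bar G_t-G_t)/M_t$.
\If{$\sd_t(\bar h_t)\ge120\big(\|\bar h_t\|_{t*}+|{-\ip{\bar h_t}{d_t}}|_++\theta\big)$}
\State Make a \emph{cut}: add $M_t|\ip{\bar h_t}{y-z_t}|_+/\sd_t(\bar h_t)$ to $\ell_t(y)$.
\EndIf
\EndIf
\State Apply \eqref{eq:update}. If $M_{t+1}>2^JM_1$, stop and return $w_0$.
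\EndFor
\State Find a minimizer $\mu$ in \eqref{eq:Gamma}. Return $\widehat w=\sum_{t=1}^k\pi_tw_t$ with $\pi_t\propto a_t+\chi_t\mu_t$.
\end{algorithmic}
\end{algorithm}

We first condition on the samples in lines~1--2 and assume $\varepsilon_0>0$. Let $\tau$ be the last executed iteration. All sums below are over $1\le t\le\tau$. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\min_{\mu\in[0,\kappa/\theta]^\tau}\ \max_{u\in Q}\ \sum_t\ip{a_tG''_t+\chi_t\mu_t\bar G_t}{w_t-u},
\end{equation}
and
\[
\bar M=M_{\tau+1},\qquad V^2=\sum_t\|\Delta_t\|^2,\qquad\psi_t=\frac{\|\Delta_t\|^2}{\lambda M_{t+1}^2}.
\]

Line~8 has three consequences. First, $M_\tau^2\le4^JM_1^2$ and $\log_2(1+x)\ge x$ on $[0,1]$, so
\begin{equation}\label{eq:batches}
\sum_t\chi_t\le2KJH+1\le m_0\le k/2 .
\end{equation}
Hence the method makes at most $6k$ oracle calls. Second, $M_{t+1}\ge\frac DH(\sum_{i\le t}\|\Delta_i\|^2)^{1/2}$, which gives
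\begin{equation}\label{eq:psi}
\sum_tM_{t+1}\psi_t\le D\sum_t\frac{\|\Delta_t\|^2}{(\sum_{i\le t}\|\Delta_i\|^2)^{1/2}}\le2DV .
\end{equation}
Third, dividing $M_{t+1}^2-M_t^2$ by $M_{t+1}+M_t$ gives $H(M_{t+1}-M_t)\le\chi_tM_t/(2K)+M_{t+1}\psi_t$. Therefore
\begin{equation}\label{eq:growth}
\sum_t\chi_tM_t\ge2K\,(H\bar M-HM_1-2DV).
\end{equation}

\begin{lemma}\label{lem:path}
For every realization, $\Gamma/\kappa\le3H\bar M+2DV+\sum_tM_t\beta_t$, where
\[
\beta_t=\frac{3q_t}{\kappa^2}+\frac{a_t}\kappa\Big(\|r_t\|_{t*}^2-\frac12\|d_t\|_t^2\Big)-\frac{\iota_t}{120}
\]
and $\iota_t$ is the indicator of a cut at iteration $t$.
\end{lemma}
\begin{proof}
Let $X$ be as in (F1). Then $\E|X|^j\le e\,j!$, so $\log\E e^{aX}\le a^2$ for $|a|\le1/7$. Also $\Pr(X\ge1/4)\ge1/e-1/4>1/10$, so $\log\E e^{-3|X|_+}\le-1/20$.

Split $\ell_t/M_t$ into the part with $h_t$, the part with $\Delta_t$, and the cut. The first part has standard deviation at most $a_tR_t/\kappa\le\sqrt{q_t}/\kappa$. Apply H\"older's inequality with exponents $(3,3,3)$, using (F2) for the second part. This gives
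\begin{equation}\label{eq:mix}
\log\E_{p_t}e^{-\ell_t/M_t}\le\frac{3q_t}{\kappa^2}+\frac{3\psi_t}{2\kappa^2}-\frac{\iota_t}{60}.
\end{equation}

The optimality of $w_t$ implies, for every vector $Y$ and every $u\in Q$,
\begin{equation}\label{eq:opt}
\ip Y{w_t-u}\le M_t\ip{P_td_t+(Y-G_t)/M_t}{w_t-u}.
\end{equation}
For the linear part of $\ell_t$, use \eqref{eq:opt} with $Y=\widetilde G_t:=G'_t+(M_t/M_{t+1})\Delta_t$, together with
\[
\ip{h_t+\Delta_t/M_{t+1}}{d_t}\ge\tfrac12\|d_t\|_t^2-\|r_t\|_{t*}^2-\psi_t .
\]
For a cut, \eqref{eq:opt} with $Y=\bar G_t$ and the variance bound in Lemma~\ref{lem:weights} give
\[
\E_{\rho_u}|\ip{\bar h_t}{y-z_t}|_+\le\|\bar h_t\|_{t*}+|{-\ip{\bar h_t}{d_t}}|_++|\ip{\bar G_t}{u-w_t}|_+/M_t .
\]
By the test in line~12, we obtain
\begin{equation}\label{eq:comp}
\begin{aligned}
\E_{\rho_u}\ell_t\le{}&-\frac{a_t}\kappa\ip{\widetilde G_t}{w_t-u}+\frac{\chi_t}\theta|\ip{\bar G_t}{u-w_t}|_+\\
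&+\frac{a_tM_t}\kappa\Big(\|r_t\|_{t*}^2-\frac12\|d_t\|_t^2+\psi_t\Big)+\frac{\iota_tM_t}{120}.
\end{aligned}
\end{equation}
Substitute \eqref{eq:mix} and \eqref{eq:comp} into Lemma~\ref{lem:weights}. Since $\lambda D^2+\gamma m_0=4H$, inequality \eqref{eq:psi} yields
\[
\sum_t\Big(\frac{a_t}\kappa\ip{\widetilde G_t}{w_t-u}-\frac{\chi_t}\theta|\ip{\bar G_t}{u-w_t}|_+\Big)\le2H\bar M+2DV+\sum_tM_t\beta_t .
\]
We have $D\|G''_t-\widetilde G_t\|=(M_{t+1}-M_t)D\|\Delta_t\|/M_{t+1}\le H(M_{t+1}-M_t)$. So replacing $\widetilde G_t$ by $G''_t$ costs at most $H\bar M$. By the minimax theorem, the maximum of the new left-hand side over $u\in Q$ equals $\Gamma/\kappa$.
\end{proof}

\begin{lemma}\label{lem:exp}
Under Assumption~\ref{as:var},
$\E[\Gamma/\kappa+H\bar M]\le C\big(HM_1+(\Omega+\sigma)D\sqrt k\big)$.
\end{lemma}
\begin{proof}
For the analysis, let the batch $\bar G_t$ be drawn at every iteration, before $\chi_t$, and be ignored if $\chi_t=0$. Let $\E_t$ denote expectation given everything drawn before $\chi_t$. Then $\E_t\chi_t=q_t$. Put
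\[
\zeta_t=\|G_t-g(x_t)\|+\|G'_t-g(w_t)\|+\|\bar G_t-g(w_t)\|,\qquad
N_t=\theta+\frac{\zeta_t}{M_t\sqrt\lambda}.
\]
Given the previous iterations, the mean of $\zeta_t^2$ is at most $9\sigma^2$. Assign iteration $t$ to the first of the following classes whose condition holds:
\begin{itemize}
\item[(a)] $N_t\ge\eta\sqrt{q_t}/8$;
\item[(b)] $\|r_t\|_{t*}\ge\frac\eta2\max\{\|d_t\|_t,\sqrt{q_t}\}$;
\item[(c)] $\|d_t\|_t\ge\eta R_t$;
\item[(d)] all remaining iterations.
\end{itemize}
The class is determined before $\chi_t$ is drawn. We use $a_tR_t^2=q_t$ and $q_t\le\sqrt{q_t}\le R_t$ repeatedly.

\emph{Classes (c) and (d).} Here $\|r_t\|_{t*}\le\eta R_t/2$ and $N_t\le\eta R_t/8$. In class (c),
\[
\beta_t\le q_t\Big(\frac3{\kappa^2}-\frac{\eta^2}{4\kappa}\Big)=-\frac{q_t}{\kappa^2}.
\]
In class (d), we use $\|\bar h_t-h_t\|/\sqrt\lambda+\theta\le N_t$ and \eqref{eq:norms} to get
\begin{gather*}
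\sd_t(\bar h_t)\ge(1-2\eta)R_t,\qquad\|\bar h_t\|_{t*}+\theta\le2\eta R_t,\\
\ip{\bar h_t}{d_t}\ge\|d_t\|_t\big(\|d_t\|_t-\|r_t\|_{t*}-N_t\big)\ge\|d_t\|_t\big(\tfrac12\|d_t\|_t-\eta\sqrt{q_t}\big)\ge-\eta R_t .
\end{gather*}
Since $360\eta\le1-2\eta$, the test in line~12 is passed, and $\iota_t=\chi_t$. Thus $\E_t\beta_t\le7q_t/\kappa^2-q_t/120\le-q_t/\kappa^2$.

In every class, $\beta_t\le3q_t/\kappa^2+q_t/\kappa\le q_t-q_t/\kappa^2$. Consequently,
\begin{equation}\label{eq:split}
\E\sum_tM_t\beta_t\le-\frac1{\kappa^2}\,\E\sum_t\chi_tM_t+\E\sum_{t\in\mathrm{(a)}\cup\mathrm{(b)}}q_tM_t .
\end{equation}
We split the last sum into three parts, using the level
\[
M_*=\frac{80(\Omega+\sigma)D\sqrt k}{\eta H}.
\]
In each part, $q_t$ may be replaced by $\chi_t$ under the expectation.

\emph{Iterations with $M_t<M_*$.} After each $\chi_t=1$, the scale grows by a factor of at least $(1+\frac1{KH})^{1/2}$. So the sum of $\chi_tM_t$ over these iterations is at most $4KHM_*$.

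\emph{Class (a) with $M_t\ge M_*$.} Here
\[
q_tM_t\le4\kappa N_t^2M_t\le8\kappa\Big(\theta^2\bar M+\frac{\zeta_t^2}{\lambda M_*}\Big).
\]
The expected sum is at most $8\kappa H\,\E\bar M+C\sigma D\sqrt k$.

\emph{Class (b) with $M_t\ge M_*$.} We show that these iterations are steep when $\chi_t=1$. Since (a) fails, $\theta\le N_t<\eta\sqrt{q_t}/8$. Hence
\[
\|r_t\|_{t*}\ge\tfrac\eta2\max\{\|d_t\|_t,\theta\},\qquad\|r_t\|_{t*}\ge4N_t .
\]
By \eqref{eq:subadd}, \eqref{eq:proj} and $\delta\sqrt\lambda=\theta$, we have $g(w_t)-g(x_t)\in(1+\|d_t\|_t/\theta)\cE$. Therefore
\[
\frac{g(w_t)-g(x_t)}{M_t\sqrt\lambda\,\|r_t\|_{t*}}\in\frac4{\eta\theta\sqrt\lambda M_*}\,\cE\subset\frac1{20\Omega}\,\cE .
\]
This vector differs from $v_t/\sqrt\lambda$ by at most $N_t/\|r_t\|_{t*}\le1/4$ in norm, which proves \eqref{eq:steep}. By Lemma~\ref{lem:count}, the sum of $\chi_tM_t$ over these iterations is at most $(80s/\gamma)\bar M=80H\bar M$.

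Combine the three bounds with \eqref{eq:split}, \eqref{eq:growth}, Lemma~\ref{lem:path} and $\E V\le\sigma\sqrt{2k}$:
\[
\E\,\Gamma/\kappa\le\Big(83+8\kappa-\frac{2K}{\kappa^2}\Big)H\,\E\bar M+C\big(HM_1+(\Omega+\sigma)D\sqrt k\big).
\]
The coefficient in the first parentheses equals $83-2\kappa\le-1$. Finally, $\E\bar M$ is finite because $M_\tau\le2^JM_1$.
\end{proof}

It remains to pass from samples to the true operator. Define $\pi$ as in line~18, with $\tau$ in place of $k$ if the method stopped in line~16, and let $W=\sum_t(a_t+\chi_t\mu_t)$. With $\xi_t=G''_t-g(w_t)$,
\[
W\Res(\pi)\le\Gamma+D\Big\|\sum_ta_t\xi_t\Big\|+\sum_ta_t\ip{\xi_t}{z_0-w_t}+\frac{\kappa D}\theta\sum_t\chi_t\|\bar G_t-g(w_t)\| .
\]
The weight $a_t$, the point $w_t$ and the event $\{t\le\tau\}$ are determined before $G''_t$ is drawn. Hence the second term has mean at most $\sigma D\sqrt k$, and the third has mean zero. The batch is conditionally independent of $\chi_t$, so by \eqref{eq:batches} the last term has mean at most $\kappa D\sigma m_0/(\theta\sqrt b)\le C\sigma DJ^{5/2}s$. Lemma~\ref{lem:exp} now gives
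\begin{equation}\label{eq:final}
\E[W\Res(\pi)+H\bar M]\le C\big(HM_1+(\Omega+\sigma)D\sqrt k+\sigma DJ^{5/2}s\big).
\end{equation}
Both terms on the left are nonnegative, by \eqref{eq:res}.

Suppose the method reaches line~18. Since $a_t<1$ forces $\chi_t=1$, inequality \eqref{eq:batches} gives $W\ge k/2$, and so $\Gap(\widehat w)\le2W\Res(\pi)/k$. If instead it returns $w_0$, then
\[
\Gap(w_0)\le\varepsilon_0+D\|F'-g(w_0)\|,
\]
where either $\varepsilon_0=0$ or $\varepsilon_0\le H\bar M/k$. We now average over lines~1--2. We have $\E\|F'-g(w_0)\|\le\sigma/\sqrt k$, $HM_1/k=2^{-J}\varepsilon_0$, and
\[
\E\varepsilon_0\le D\,\E\|F'-F\|\le D\omega_1(D)+2\sigma D/\sqrt k .
\]
Dividing \eqref{eq:final} by $k$ proves the second main result.

\begin{theorem}\label{thm:stoc}
Let $g$ be bounded and monotone, and let Assumption~\ref{as:var} hold. Algorithm~\ref{alg:stoc} makes at most $6k$ oracle calls, and its output satisfies
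\[
\E[\Gap(\widehat w)]\le C\left(\frac D{\sqrt k}\,\Omega_s\Big(\frac D{\sqrt k}\Big)+\frac{\sigma D}{\sqrt k}+\frac{\sigma DJ^{5/2}s}k+2^{-J}D\,\omega_1(D)\right).
\]
In particular, take $J=\lceil\log_2^2k\rceil$ and $s=\sqrt k/J^{5/2}$, which is admissible for all $k$ above an absolute constant. Then \eqref{eq:old} holds simultaneously for all $\nu\in[0,1]$. If the widths satisfy \eqref{eq:poly}, then in every dimension
\[
\E[\Gap(\widehat w)]\le\frac{C_\alpha LD^{1+\nu}\log^{5\alpha}k}{k^{(1+\nu+\alpha)/2}}+\frac{C\sigma D}{\sqrt k}.
\]
\end{theorem}

The last two statements follow from \eqref{eq:flat}, \eqref{eq:poly} and $2^{-J}\le k^{-\log_2k}$. For $2\le k\le C$, the point $w_0$ already satisfies both of them.

\section{Lower complexity bound}\label{sec:lower}

We use a resisting oracle with nested cubes, following \citet{ny}. Their maximum of affine functions is replaced by a Lipschitz monotone operator that gives priority to the pieces created earlier.

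\begin{theorem}\label{thm:low}
Let $Q\subset\R^n$ be a Euclidean ball of diameter $D$, and let $1\le j\le n$, $\nu\in[0,1]$ and $L>0$. For every deterministic method that makes $k$ exact oracle calls, there is a monotone operator with values in a $j$-dimensional subspace and with $L_\nu\le L$, for which
\[
\Gap(\widehat w)\ge128^{-1-k/j}\,L\,(D^2/j)^{(1+\nu)/2}.
\]
\end{theorem}
\begin{proof}
Let $T=\lceil(k+1)/j\rceil\le1+k/j$. After translation and scaling, $Q$ is centered at $0$, $D=\sqrt j$ and $L=4T$. Add dummy queries so that the output is query number $Tj$, and divide the queries into $T$ phases of length $j$. Only the first $j$ coordinates are used below.

\emph{Construction.} Put $c^0=0$. At a query $x$ in phase $m$, choose an index $i$ that maximizes $|x_i-c_i^{m-1}|$ among those not yet used in this phase. Let $\epsilon\in\{\pm1\}$ be the sign of $x_i-c_i^{m-1}$, and set $c_i^m=c_i^{m-1}-3\epsilon\,8^{-m}$. Append to a list the two affine functions
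\[
y\mapsto\pm\epsilon\,8^{-m}(y_i-c_i^m)-64^{-m}.
\]
Let $\phi_1,\phi_2,\dots$ be the current list, and let $m(l)$ be the phase of $\phi_l$. For a probability vector $q$, define the payoffs
\[
\Pi_l(y,q)=\phi_l(y)-64^{-m(l)}\sum_{l'\le l,\ m(l')=m(l)}q_{l'} .
\]
Every real vector $q$ satisfies $\sum_{l'\le l}q_lq_{l'}\ge\frac12\|q\|^2$, so $-\Pi(y,\cdot)$ is strongly monotone. Hence there is a unique probability vector $q(y)$ supported on the maximizers of $l\mapsto\Pi_l(y,q(y))$. Set $g(y)=\sum_lq_l(y)\nabla\phi_l$. Each query is answered by the operator of the current list.

\emph{Regularity.} Adding the variational inequalities for $q(y)$ and $q(y')$ gives
\[
\ip{g(y)-g(y')}{y-y'}\ge\frac12\sum_l64^{-m(l)}\big(q_l(y)-q_l(y')\big)^2\ge\frac{\|g(y)-g(y')\|^2}{4T}.
\]
The second inequality holds because each coordinate occurs in at most $2T$ functions. Thus $g$ is monotone and $4T$-Lipschitz. Since $\|g\|\le1$, we have $L_\nu\le4T$ for all $\nu\in[0,1]$.

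\emph{Consistency.} Consider a query $x$ in phase $m$ with chosen index $i$. Let $\Pi^*$ be the maximal payoff at the time of this query, and extend $q(x)$ by zeros to the final list. By uniqueness, it suffices to show that no later function has payoff above $\Pi^*$.

An index $i'$ used later in the same phase satisfies $|x_{i'}-c_{i'}^m|\le|x_i-c_i^m|$. Its functions also have the whole mass of phase $m$ subtracted from their payoffs. So these payoffs do not exceed that of the ``$+$'' function created at $x$.

The same comparison shows that $R=\|x-c^m\|_\infty\ge3\cdot8^{-m}$ is attained at an index already used in this phase. Hence
\[
\Pi^*\ge8^{-m}R-2\cdot64^{-m}\ge8^{-m}R/3 .
\]
For $m'>m$ we have $\|c^{m'}-c^m\|_\infty\le\frac378^{-m}\le R$. So the functions of later phases have payoffs at most $8^{-m-1}\cdot2R<\Pi^*$. All answers therefore agree with the final operator.

\emph{The gap.} Let $i$ and $\epsilon$ belong to the last query $\widehat w$, and let $u=c^T+\epsilon\,8^{-T}\mathbf e_i$, where $\mathbf e_i$ is the $i$-th basis vector. Then $\|u-c^m\|_\infty\le\frac378^{-m}$ for $0\le m<T$. In particular, $u\in Q$.

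Put all the mass on the last ``$+$'' function. Its payoff at $u$ is $-64^{-T}$. The other functions of phase $T$ have payoffs at most $-64^{-T}$, and those of a phase $m<T$ have payoffs at most $-\frac4764^{-m}\le-64^{-T}$. Thus $g(u)=\epsilon\,8^{-T}\mathbf e_i$, and
\[
\Gap(\widehat w)\ge\ip{g(u)}{\widehat w-u}\ge2\cdot64^{-T}\ge4T\cdot128^{-T}.\qedhere
\]
\end{proof}

To compare this with Theorem~\ref{thm:det}, fix $A_1\ge A_2\ge\dots\ge0$, with $A_1>0$ and $A_j=0$ for $j>n$. Consider the class of monotone operators on the ball with $\omega_j(r)\le A_jr^\nu$ for all $j$ and $r>0$. For $L=A_j$, the operator of Theorem~\ref{thm:low} belongs to this class. So every deterministic method with $k$ calls has worst-case gap at least
\[
\frac{B_k}{128}\Big(\frac D{\sqrt k}\Big)^{1+\nu},\qquad B_k=\max_{j\le k}128^{-k/j}A_j .
\]
On the other hand, $\log(A_j/(128B_k))$ is at most $5k/j$ for $j\le k$ and is nonpositive for $j\ge k$. By \eqref{eq:water}, $\Omega_s(r)\le128B_kr^\nu$ whenever $s\ge5k\log(ek)$. Therefore Algorithm~\ref{alg:det} reaches this lower bound within $O(k\log(ek))$ calls, for every sequence $(A_j)$.

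In two basic cases the logarithm is not needed. If $A_j=Lj^{-\alpha}$ for $j\le n$ and $n\ge k$, take $j=k$. If $A_1=\dots=A_n$, take $j=\min\{k,n\}$. In both cases, Theorem~\ref{thm:low} matches the corresponding bound of Theorem~\ref{thm:det} up to the constants.

\section{Conclusion}

The universal rate for monotone VIs can be stated in terms of all the widths of the operator, of which the H\"older constant controls only the largest. Our two methods retain the guarantee \eqref{eq:old} for every H\"older operator. When the widths decay like $j^{-\alpha}$, the deterministic method reaches accuracy $\varepsilon$ in
\[
O_\alpha\left(1+\Big(\frac{LD^{1+\nu}}\varepsilon\Big)^{\frac2{1+\nu+2\alpha}}\right)
\]
oracle calls, which is optimal among deterministic methods in high dimension. The stochastic method needs
\[
\widetilde O_\alpha\left(1+\Big(\frac{LD^{1+\nu}}\varepsilon\Big)^{\frac2{1+\nu+\alpha}}\right)+O\left(\frac{\sigma^2D^2}{\varepsilon^2}\right)
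\]
calls.

We have not shown that the first term of the stochastic bound is optimal. It remains open whether $s$ in Theorem~\ref{thm:stoc} can be taken of order $k$ without increasing the noise term. It would also be useful to find a version with cheaper iterations and to extend Theorem~\ref{thm:low} to randomized methods.

\end{document}
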